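# A Simpler Proof for Targeted Influence Maximization in Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Targeted influence maximization seeks $k$ users who bring the most participants to an event before a deadline. The main theorem of Song, Hsu and Lee states that their algorithm Target-IM, given $\max\{\theta_1,\theta_2\}$ samples, is $(1-1/e-\varepsilon)$-approximate with probability at least $1-1/n$. We prove it from one deterministic inequality and Markov's inequality, without showing that any influence estimate is accurate. The threshold $\theta_1$ turns out to be unnecessary, and $\theta_2$ can be lowered. As in the original analysis, the greedy step uses exact marginal gains; we show that the theorem fails for the product formula proposed for computing them. For a variant that also samples the logins, the same inequality gives the guarantee in worst-case time $O(k(m+\alpha n)\log n/\varepsilon^2)$, for $n$ nodes, $m$ edges and a finite deadline $\alpha$, with no estimate of the optimum.

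## 1. INTRODUCTION

Influence maximization [7] is the task of choosing $k$ seed users from whom information spreads as widely as possible. Song et al. [12] introduced a targeted version, in which a user counts only if reached before a deadline and is weighted by location. Their algorithm Target-IM draws $\theta$ random trees and selects seeds greedily on them.

Write $c=1-1/e$, let $n$ be the number of nodes, and let $M$ be the optimal value. Take $0<\varepsilon_1<\varepsilon$ and $\delta_1,\delta_2>0$ with $\delta_1+\delta_2\le 1/n$, and put

$$\theta_1=\frac{2n\ln(1/\delta_1)}{M\varepsilon_1^2},\qquad \theta_2=\frac{2cn\ln\left(\binom nk/\delta_2\right)}{M(\varepsilon-c\varepsilon_1)^2}.\tag{1}$$

Theorem 2 of [12] states that with $\theta=\max\{\theta_1,\theta_2\}$, the output has value at least $(c-\varepsilon)M$ with probability at least $1-1/n$.

Its proof imports two concentration lemmas from [13]. One says that the optimal set is not underestimated, and the other that no poor set is overestimated. The error and the failure probability are divided between the two. Since $M$ is unknown, running the algorithm also requires an estimation phase, which has its own analysis in [13].

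In this paper, we replace these steps with a single product $K(S)$ that has one factor per sample. Each factor is an affine function comparing the seed set $S$ with an optimal set. The proof consists of two facts.

- If greedy selection returns $S$, then $K(S)\ge1$, whatever the samples are.
- If $S$ is a poor set, then $K(S)$ has exponentially small expectation, by linearity and independence.

Markov's inequality then gives the theorem, with fewer samples than (1) requires (Theorem 1). Moreover, the product of the greedy set grows with its coverage, so sampling may stop once some node has been seen often enough. For a variant that samples the logins, this gives time $O(k(m+\alpha n)\log n/\varepsilon^2)$ with $m$ edges and deadline $\alpha$ (Theorem 2). For constant $\alpha$, this is a factor $k$ below the bound announced in [12].

Throughout, Target-IM means the algorithm analyzed in [12], whose gains are the exact differences of probabilities in Equation 3 of that paper. The shortcut in its Equation 4 computes different gains, for which the theorem is false.

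Section 2 discusses earlier proofs and Section 3 fixes the model. Section 4 contains the proof. Section 5 gives counterexamples concerning the implementation in [12], and Section 6 concludes.

## 2. RELATED WORK

Kempe et al. [7] introduced the live-edge view of diffusion. Chen et al. [3] extended it to random delays and defined the login model. Borgs et al. [1] introduced reverse sampling, together with a linear-time implementation of greedy selection. Our Lemma 1 adapts these ideas, and our Lemma 2 is the classical greedy analysis [6, 8].

The closest earlier proof is that of Tang et al. [13], from which (1) comes. Chen [2] observed that it does not directly cover a number of samples that depends on the samples, and gave two repairs.

More recently, Seddighin [11] and Zhang [17] removed the factor $k$ from the running time for cascades without logins or deadlines. We do not pursue that improvement. Both works also contain short analyses of reverse sampling. Section 4 of [11] combines Bernstein's inequality with a lower bound on the number of samples drawn, and obtains success probability $1/3$. Theorem 3.7 of [17] uses a two-sided Chernoff bound, with leading constant $27$ in place of $2c$, and a separate phase finds the sample size. Neither yields the thresholds (1).

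Several of our tools are borrowed. Products of affine factors are the basis of testing by betting [14, 16]. Sampling until a count reaches a threshold is the method of Dagum et al. [5], and thresholds on the count of a single node have been used for influence maximization in [4, 10]. Drawing roots in proportion to their weight appears in [9] and in the heuristic Target-IM$^+$ of [12].

The proofs in [1, 11, 12, 13, 17] all bound the estimation error first and apply the greedy guarantee afterwards. Our contribution is Lemma 3, which makes the first step unnecessary.

## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. We use the Independent Cascade model with Login events [3], as formulated in [12]. The seeds are influenced at time $0$. At each time $t=1,2,\dots$, node $v$ logs in with probability $login(v)$. Once $u$ is influenced, each edge $\langle u,v\rangle$ is tried once, at the first later login of $v$, and influences $v$ with probability $p(u,v)$. All coins are independent.

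The deadline $\alpha$ is a positive integer or $\infty$. Each node has a weight $f(v)\in[0,1]$, written $f(\gamma,l_v)$ in [12].

**DEFINITION 1 (TARGETED INFLUENCE MAXIMIZATION).** *Let $I(S,\alpha)$ be the set of nodes influenced by time $\alpha$ from seeds $S$. Given $1\le k\le n$, find a $k$-set $S$ maximizing*

$$\Phi(S)=\mathbb E\sum_{v\in I(S,\alpha)}f(v).$$

Fix an optimal $k$-set $O$, so that $M=\Phi(O)$. Call a $k$-set $S$ *bad* if $\Phi(S)<(c-\varepsilon)M$. We assume $M>0$ and $0<\varepsilon<c$, since no set is bad when $M=0$ or $\varepsilon\ge c$. Arithmetic operations and basic random draws take unit time.

## 4. PROPOSED METHOD

The proof uses only the following properties of the sampled objects.

**DEFINITION 2 (SAMPLE).** *A sample of scale $W>0$ is a random monotone submodular function $X:2^V\to[0,1]$ such that $X(\emptyset)=0$ and $\mathbb E X(S)=\Phi(S)/W$ for every $S$.*

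Given samples $X_1,\dots,X_t$, let $\Psi=X_1+\dots+X_t$. *Greedy selection* starts from $\emptyset$ and, $k$ times, adds a new node that increases $\Psi$ the most. Ties are broken arbitrarily.

### 4.1 Generation of Samples

Flip all coins in advance, and call an edge *live* if its coin succeeds. A *timed path* to $r$ is a walk $v_0,\dots,v_j=r$ along live edges, with $j\ge0$, together with times $0=t_0<t_1<\dots<t_j\le\alpha$ such that $v_i$ logs in at $t_i$ for each $i\ge1$. Let $R_r$ be the set of nodes at which some timed path to $r$ starts.

The weighted reverse reachable (WRR) tree $T_r$ of [12] lists the live paths of at most $\alpha$ edges that end at $r$. The quantity $\psi(S,T_r)$ is the probability, over the logins, that $S$ influences $r$ along these paths by the deadline. Target-IM runs greedy selection on $\theta$ independent copies of the function in (a) below.

**LEMMA 1.** *(a) If $r$ is uniform in $V$, then $X(S)=f(r)\,\psi(S,T_r)$ is a sample of scale $n$.*

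*(b) If $r$ is drawn with probability $f(r)/F$, where $F=\sum_v f(v)$, then $X(S)=\mathbf 1[S\cap R_r\ne\emptyset]$ is a sample of scale $F$.*

PROOF. We claim that $r\in I(S,\alpha)$ exactly when $S$ meets $R_r$. If $r$ is influenced in time, tracing the influence back to a seed gives a timed path. Conversely, on a timed path from a seed, each $v_i$ is influenced by time $t_i$. Indeed, if $v_{i-1}$ is influenced by time $t_{i-1}$, the next login of $v_i$ comes no later than $t_i$.

The function $\mathbf 1[S\cap R_r\ne\emptyset]$ is monotone and submodular and vanishes at $\emptyset$. The same holds for its average over the logins, which is $\psi(S,T_r)$. For fixed $r$, both have mean $\Pr[r\in I(S,\alpha)]$. Averaging over $r$ gives the two scales. □

### 4.2 Greedy Selection

Nothing in this subsection is random: we fix any outcomes $X_1,\dots,X_t$.

**LEMMA 2.** *The greedy set $S$ satisfies $\Psi(O)\le\Psi(S)/c$ and $\Psi(S\cup O)\le2\Psi(S)$.*

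PROOF. Let $S_j$ consist of the first $j$ selected nodes. Submodularity and the greedy rule give, for $0\le j<k$,

$$\Psi(S_j\cup O)-\Psi(S_j)\le k\,\big(\Psi(S_{j+1})-\Psi(S_j)\big).$$

The left side is at least $\Psi(O)-\Psi(S_j)$. By induction, $\Psi(O)-\Psi(S)\le(1-1/k)^k\Psi(O)\le\Psi(O)/e$, which is the first claim. The left side is also at least $\Psi(S\cup O)-\Psi(S)$, and averaging over $j$ gives the second. □

We now define the product. Let

$$a=\frac{\varepsilon}{c},\qquad b=\varepsilon-\frac{\varepsilon^2}{2c},\qquad K_t(S)=\prod_{i=1}^t\big(1+aX_i(S)-bX_i(O)\big).$$

Note that $0<a<1$, $b/c=a-a^2/2$ and $\varepsilon/2\le b\le 2a/3$. In particular, every factor is positive.

**LEMMA 3.** *The greedy set $S$ satisfies $K_t(S)\ge\exp\big(\varepsilon^2\Psi(S)/24\big)\ge1$.*

PROOF. We first show that for $x,y\in[0,1]$,

$$\ln(1+ax-by)\ \ge\ \frac bc\,x-by+ab\left(\min\{x,y\}-\frac y3\right).\tag{2}$$

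The left side is concave, and the right side is linear on each of the two triangles into which the line $x=y$ cuts the unit square. So it suffices to check the corners. At $(0,0)$ both sides vanish.

- At $(1,0)$, we have $\ln(1+a)\ge a-a^2/2=b/c$.
- At $(1,1)$, we have $\ln(1+a-b)\ge(a-b)-(a-b)^2/2=b/c-b+ab-b^2/2$, and $b^2/2\le ab/3$.
- At $(0,1)$, we have $\ln(1-b)\ge-b-\frac{b^2}{2(1-b)}\ge-b-ab/3$. The last step is equivalent to $b(3+2a)\le2a$, which holds since $b(3+2a)=ca(3+a/2-a^2)\le\frac{49}{16}ca<2a$.

Now put $x_i=X_i(S)$ and $y_i=X_i(O)$. Monotonicity gives $\min\{x_i,y_i\}\ge x_i+y_i-X_i(S\cup O)$, so $\sum_i\min\{x_i,y_i\}\ge\Psi(O)-\Psi(S)$ by Lemma 2. Summing (2) over $i$ and then using $\Psi(O)\le\Psi(S)/c$, we get

$$\ln K_t(S)\ \ge\ b\left(\frac1c-a\right)\Psi(S)-b\left(1-\frac{2a}3\right)\Psi(O)\ \ge\ ab\left(\frac2{3c}-1\right)\Psi(S).$$

Finally, $ab\ge\varepsilon^2/(2c)$ and $\frac1{2c}\left(\frac2{3c}-1\right)=0.0432\ldots>\frac1{24}$. □

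### 4.3 Estimation of θ

For a fixed bad set $S$ and a sample $X$ of scale $W$, linearity of expectation gives

$$\mathbb E\big[1+aX(S)-bX(O)\big]\ \le\ 1+\big(a(c-\varepsilon)-b\big)\frac MW\ =\ 1-\frac{\varepsilon^2M}{2cW}.\tag{3}$$

**THEOREM 1.** *Let $0<\delta<1$. Greedy selection on a fixed number*

$$\theta\ \ge\ \frac{2cW\ln\left(\binom nk/\delta\right)}{M\varepsilon^2}$$

*of independent samples of scale $W$ returns a $(1-1/e-\varepsilon)$-approximate solution with probability at least $1-\delta$. In particular, Target-IM with exact gains and $\theta\ge\max\{\theta_1,\theta_2\}$ does so with probability at least $1-1/n$.*

PROOF. Fix a bad set $S$. By Lemma 3, Markov's inequality, independence and (3),

$$\Pr[S\text{ is returned}]\le\Pr[K_\theta(S)\ge1]\le\mathbb E K_\theta(S)\le\exp\left(-\frac{\theta\varepsilon^2M}{2cW}\right)\le\frac{\delta}{\binom nk}.$$

There are at most $\binom nk$ bad sets, which proves the first statement.

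For Target-IM, take $W=n$ by Lemma 1(a), and $\delta=\delta_2<1/n$. Since $0<\varepsilon-c\varepsilon_1<\varepsilon$, the condition $\theta\ge\theta_2$ already implies the required bound. □

This proves Theorem 2 of [12] for every admissible $\varepsilon_1,\delta_1,\delta_2$.

### 4.4 Time Complexity

The bound on $\theta$ involves the unknown $M$, but Lemma 3 does not. Algorithm 1 uses this, with the samples of Lemma 1(b).

**Algorithm 1: Sampling to a threshold**

1. Set $\Lambda=\left\lceil24\,\varepsilon^{-2}\ln\left(n\binom nk\right)\right\rceil$.
2. Draw independent sets $R_r$, each with fresh coins and a fresh root chosen in proportion to $f$, until some node lies in $\Lambda$ of them.
3. Return the greedy set for these samples.

We need the maximal form of Markov's inequality, due to Ville [14]: *if $Z_1,Z_2,\dots$ are independent and nonnegative with means at most $1$, then for $A>0$ the probability that $Z_1\cdots Z_t\ge A$ for some $t$ is at most $1/A$.* (Freeze the product when it first reaches $A$. Its mean stays at most $1$, so Markov's inequality applies at every time.)

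**THEOREM 2.** *Algorithm 1 returns a $(1-1/e-\varepsilon)$-approximate solution with probability at least $1-1/n$. Its worst-case running time is $O(k(m+\alpha n)\log n/\varepsilon^2)$ for finite $\alpha$, and $O(k(m+n)\log n/\varepsilon^2)$ for $\alpha=\infty$.*

PROOF. Every set contains its root, so sampling stops at some $t\le n\Lambda$. The first greedy node covers $\Lambda$ sets, so the output $S$ satisfies $K_t(S)\ge n\binom nk$ by Lemma 3. By (3) and Ville's inequality, the product of a fixed bad set ever reaches this value with probability at most $1/\big(n\binom nk\big)$. Summing over the bad sets proves the guarantee.

A root can be drawn in constant time after $O(n)$ preprocessing, by the alias method [15]. To generate $R_r$, start with $r$ found and *waiting*, and run rounds $s=\alpha,\dots,1$. In round $s$, flip the time-$s$ login coin of each waiting node. A node that logs in stops waiting and flips the coins of its incoming edges. Each new node found through a live edge waits from the next round on.

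By induction, the nodes found by the end of round $s$ are exactly those with a timed path to $r$ whose login times are all at least $s$. The procedure therefore finds $R_r$, and spends $O(\alpha+\mathrm{indeg}(v))$ time on each $v\in R_r$.

If $\alpha=\infty$, each node with $login(v)>0$ almost surely logs in infinitely often. A reverse search that expands only such nodes then finds $R_r$, in time $O(1+\mathrm{indeg}(v))$ for each $v\in R_r$.

No node lies in more than $\Lambda$ sets. Hence all sampling costs $O(\Lambda(m+\alpha n))$, or $O(\Lambda(m+n))$ when $\alpha=\infty$.

For greedy selection, keep the nodes in buckets $0,\dots,\Lambda$ according to the number of uncovered sets containing them, as in [1]. Counts only decrease and each set becomes covered at most once, so this costs $O(n\Lambda)$. Finally, $\Lambda=O(k\log n/\varepsilon^2)$. □

The bound $O(k^2(m+n)\log n/\varepsilon^2)$ announced in [12] treats $\alpha$ as a constant, since it charges unit time for a tree node that stores $\alpha+1$ numbers. Under the same convention, Theorem 2 gives $O(k(m+n)\log n/\varepsilon^2)$.

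## 5. EXAMPLES

The following examples are not part of the proof. They explain why Theorem 1 concerns exact gains and why Theorem 2 avoids trees.

### 5.1 Example with Shared Logins

Equation 4 of [12] is derived by treating seeds on different branches of $T_r$ as independent. It takes $\psi(S,T_r)$ to be $1-\prod_w(1-q_w)$, where $w$ ranges over the seeds with no seed above them, and $q_w$ is the probability that $w$ reaches $r$ in time. However, all branches share the logins of $r$.

Let $k=4$ and $\alpha=1$, with all edge probabilities $1$ and all login probabilities $1/10$. Nodes $u_1,\dots,u_4$ all point to the same $40$ sinks. Nodes $v_1,\dots,v_4$ each point to $20$ sinks of their own. Sinks have weight $1$, and the other eight nodes have weight $0$.

Suppose that the seeds so far are $j\le3$ of the $u_i$. Under the product formula, $n$ times the expected gain per tree is $4(0.9)^j>2.9$ for another $u_i$. It is $2$ for a $v_i$, and at most $1$ for a sink.

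As $\varepsilon\to0$ we have $\theta\to\infty$, so by the law of large numbers the output is $\{u_1,\dots,u_4\}$ with probability tending to $1$. This set has value $4$, while $\{v_1,\dots,v_4\}$ has value $8$. The ratio is at most $1/2<c$, so the guarantee fails under the product formula for small $\varepsilon$.

### 5.2 Example with Many Paths

Take the complete directed graph with all edge probabilities $1$, and let $\alpha=3$. A WRR tree has one node per path, so a single tree has $\Omega(n^3)$ nodes. For fixed $k$ and $\varepsilon$, this exceeds the announced time of $O(n^2\log n)$. That bound therefore cannot hold for an algorithm that builds the trees explicitly.

## 6. CONCLUSIONS

We have proved the approximation theorem for Target-IM, with exact gains, by attaching one product to each seed set. The product is at least $1$ for the greedy set and has small expectation for every bad set. This removes both concentration lemmas, the splitting of $\varepsilon$ and $\delta$, and the threshold $\theta_1$. When the logins are sampled as well, the same product justifies a stopping rule that needs no estimate of the optimum, and the running time follows by counting.
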